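# Optimal Dimension-Free Rates of Deterministic Projection Methods for Convex Feasibility Problems with an Interior Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many closed convex subsets of $\mathbb R^n$ that are accessible only through their projections. Their intersection contains a ball of radius $\rho$ centered within distance $D=\kappa\rho$ of the initial point. For two sets, one of which contains the initial point, we determine exactly the smallest error that a deterministic method can guarantee with $N$ projections when $n\ge 3N+2$. An explicit relaxation method with averaging, tuned to $D$, $\rho$ and $N$, attains it. The optimal error decays like $\exp(-2N^2/\kappa^2)$ for $\kappa\ll N\ll\kappa^2$, and it is zero exactly when $N+1\ge\kappa^2$. For any number of sets we give a method that knows neither $D$ nor $\rho$ and comes within $\varepsilon\le\rho/1000$ of every set in $O(\min\{\kappa^2,\kappa\sqrt{\ln(\rho/\varepsilon)}\})$ rounds of simultaneous projections. In high dimension no deterministic method improves this order.

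**Keywords:** Convex feasibility problem, projection method, relaxation parameter, oracle complexity, superlinear convergence, finite termination.

## 1. Introduction

A *convex feasibility problem* asks for a point of the set

$$Q=\bigcap_{i\in I}Q_i, \tag{1}$$

where $I$ is finite and each $Q_i\subseteq\mathbb R^n$ is closed and convex. We write $P_i$ for the projection onto $Q_i$, $d_i$ for the distance to $Q_i$, and $f=\max_{i\in I}d_i$. Such problems occur in optimization and image reconstruction (see [3]), where computing projections is often the main cost of solving them.

Butnariu and Mehrez [7] studied a class of generalized gradient methods for feasibility problems. Applied to the functionals $d_i^2$, these are the block-iterative methods (cf. [2])

$$x^{k+1}=x^k+\lambda_k\sum_{i\in I}w_k(i)\,(P_ix^k-x^k), \tag{2}$$

where the weights $w_k(i)\ge0$ have sum one. Assuming that $Q$ has nonempty interior, they proved convergence when the weights are carried by the most distant sets and the $\lambda_k$ stay in a compact subset of $(0,2]$. They then discussed how to choose relaxation parameters and weights so that few projections are needed [7, Sections 5.1 and 5.4].

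We take up that question under the same hypothesis, for all deterministic methods. Suppose that

$$B(z,\rho)\subseteq Q,\qquad \|x^0-z\|\le D,\qquad \kappa:=D/\rho>1, \tag{3}$$

where $B(z,\rho)$ is a closed ball with unknown center. How many projections does it take to come within $\varepsilon$ of every set?

Two dimension-free upper bounds are known. The perceptron argument ([18], [21]) finds a solution in order $\kappa^2$ steps. Condition (3) also implies an error bound, so restarted accelerated gradient methods ([15], [17]) need order $\kappa\ln(\rho/\varepsilon)$ steps for small $\varepsilon$. As far as we know, the smaller of these was the best estimate available for general convex sets. We show that the correct order is

$$\min\Big\{\kappa^2,\ \kappa\sqrt{\ln(\rho/\varepsilon)}\Big\}.$$

An interior point is therefore worth more than the error bound it implies. Doubling the work roughly quadruples the number of correct digits, in every dimension and with no smoothness assumption.

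Theorem 1, stated in Section 2, concerns two sets. It gives the exact optimal error for every number of projections, a method that attains it, and a matching lower bound in high dimension. The method has the form (2) and returns a weighted average of its iterates. Theorem 2 concerns any number of sets. It attains the same order, with constants independent of the number of sets, by applying steps of the form (2) at extrapolated points.

The study of relaxed projections for inequalities begins with Agmon [1] and Motzkin and Schoenberg [14]. Linear convergence under an interior point condition is due to Gubin, Polyak and Raik [12]. Optimal relaxation for two subspaces and its local extensions are treated in [10] and [11], and Chebyshev acceleration in [23]. These accelerated rates are linear. Superlinear convergence is known locally for sets with smooth boundaries (see, e.g., [6]), and in finite dimension for methods that accumulate supporting half-spaces [19].

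Stepping a prescribed distance past the projection is Polyak's device for finite termination [21]; see also [4], [5] and [13]. We use depths that can be much larger than $\rho$, and recover an accurate point by averaging with weights computed from the observed distances. Our lower bound uses the resisting oracle technique of Nemirovsky and Yudin [16]. Exact complexity results for other problem classes were obtained by Drori [9] and by Park and Ryu [20].

## 2. Statement of results

In a *round*, a method submits at most one point to each set and receives its projection onto that set. A *deterministic method with $N$ rounds* chooses these points, and finally its output, as arbitrary functions of $x^0$ and the earlier answers. Other computations are not counted.

We begin with two sets $Q_0,Q_1$ and allow them different radii. Fix $D>0$ and $\rho_0,\rho_1\ge0$. The problem $(Q_0,Q_1,x^0)$ is *admissible* if $x^0\in Q_0$ and there is a point $z$ with

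$$\|x^0-z\|\le D,\qquad B(z,\rho_0)\subseteq Q_0,\qquad B(z,\rho_1)\subseteq Q_1 .$$

One preliminary projection achieves $x^0\in Q_0$ without increasing $\|x^0-z\|$. For two sets, the indices of $Q_k$, $P_k$, $d_k$ and $\rho_k$ are read modulo 2.

The *overshoot method* with depths $h_k\ge\rho_k$ starts from $u^0=x^0$ and $t_0=1$. For $k=1,\dots,N$ it computes $p^k=P_kx^{k-1}$ and $\delta_k=\|x^{k-1}-p^k\|$. If $\delta_k=0$, it stops and returns $u^{k-1}$. Otherwise it sets

$$x^k=p^k+\frac{h_k}{\delta_k}(p^k-x^{k-1}),\qquad t_k=\frac{t_{k-1}\delta_k}{t_{k-1}\delta_k+h_k},\qquad u^k=(1-t_k)u^{k-1}+t_kx^k. \tag{4}$$

If it has not stopped after $N$ steps, it returns $u^N$.

The optimal depths come from a scalar recurrence. Given $\tau>0$, put $a_1=g_1=\tau$ and define positive numbers by

$$a_{k+1}(a_{k+1}+\rho_{k+1})=a_k(a_k+\rho_k+g_k),\qquad g_{k+1}=\frac{a_kg_k}{a_{k+1}+\rho_{k+1}}. \tag{5}$$

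Write $\ell=N+1$. If $D^2>\sum_{k=1}^{\ell}\rho_k^2$, choose $\tau$ so that

$$a_\ell^2+\sum_{k=1}^{\ell}\rho_k(2a_k+\rho_k)=D^2. \tag{6}$$

We show in Section 3 that this is possible. If $D^2\le\sum_{k=1}^\ell\rho_k^2$, put $a_k=g_k=0$ for all $k$. In both cases let

$$h_k=a_k+\rho_k,\qquad \varepsilon_N=g_{N+1}. \tag{7}$$

**THEOREM 1.** *Let $N\ge0$, $D>0$ and $\rho_0,\rho_1\ge0$.*

*(i) For every admissible problem, in any dimension, the overshoot method with the depths (7) computes at most $N$ projections and returns a point $u\in Q_0\cup Q_1$ with $d_0(u)+d_1(u)\le\varepsilon_N$.*

*(ii) If $n\ge3N+2$, then for every deterministic method with $N$ rounds there is an admissible problem in $\mathbb R^n$ on which its output $u$ satisfies $d_0(u)+d_1(u)\ge\varepsilon_N$. The method is allowed to know $D$, $\rho_0$ and $\rho_1$.*

In particular, $\varepsilon_N$ does not depend on the choice of $\tau$ in (6). If $\rho_0=\rho_1=0$, then $a_k=\tau\sqrt k$, $g_k=\tau/\sqrt k$ and $\varepsilon_N=D/(N+1)$, the familiar accelerated order. For equal positive radii the size of $\varepsilon_N$ is as follows.

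**COROLLARY 1.** *Let $\rho_0=\rho_1=\rho>0$, $\kappa=D/\rho$ and $\ell=N+1$. If $\ell\ge\kappa^2$, then $\varepsilon_N=0$. If $\ell<\kappa^2$, then*

$$\frac1{37}\Big(\rho+\frac D\ell\Big)\Big(\frac{\kappa^2-\ell}{\kappa^2+\ell}\Big)^{\ell}\ \le\ \varepsilon_N\ \le\ 2\Big(\rho+\frac D\ell\Big)\Big(\frac{\kappa^2-\ell}{\kappa^2+\ell}\Big)^{\ell}. \tag{8}$$

The power in (8) is at most $\exp(-2\ell^2/\kappa^2)$, and its logarithm is asymptotic to $-2\ell^2/\kappa^2$ as $\ell/\kappa^2\to0$. Theorem 1 and Corollary 1 are proved in Section 3.

Now let $I$ be any finite set and let $x^0$ be arbitrary. The *enclosing ball method* has one parameter, an integer $K\ge1$, and starts with $v^0=0$. At step $k\ge0$ it projects $y^k=x^k+v^k$ onto every set. It then lets $B(x^{k+1},r_{k+1})$ be the smallest closed ball containing the points $P_iy^k$, $i\in I$. Thus $f(x^{k+1})\le r_{k+1}$. If $r_{k+1}=0$, the method stops at the point $x^{k+1}\in Q$.

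The center of the smallest ball containing a finite set is a convex combination of the points of that set lying on its boundary. So we can choose weights with

$$x^{k+1}=\sum_iw_k(i)P_iy^k,\qquad \|x^{k+1}-P_iy^k\|=r_{k+1}\ \text{ whenever } w_k(i)>0. \tag{9}$$

Put $G^k=y^k-x^{k+1}$ and $s_k=\sum_iw_k(i)d_i(y^k)$. By (9), $s_k>0$ if $r_{k+1}>0$. In that case the method continues with

$$v^{k+1}=\begin{cases}\dfrac{k\,v^k-(k+1)G^k}{k+2},& k+1<K,\\[2mm] 0,& k+1=K,\\[1mm] r_{k+1}\Big(\dfrac{v^k}{r_k}-\dfrac{G^k}{s_k}\Big),& k+1>K.\end{cases} \tag{10}$$

The point $x^k$ is available after $k$ rounds.

**THEOREM 2.** *Assume (3). Until it stops, the enclosing ball method has the following properties.*

*(i) For $1\le k\le K$ we have $r_k\le D/(k+1)$.*

*(ii) If $K+1\ge2\kappa$, then for $j\ge0$*

$$r_{K+j}\le\frac\rho2\exp\Big(-\frac{j^2}2\Big(\frac1\kappa-\frac1{K+1}\Big)^2\Big)\le\frac\rho2\exp\Big(-\frac{j^2}{8\kappa^2}\Big), \tag{11}$$

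*and the method stops at a point of $Q$ after at most $K+12\kappa^2+1$ rounds.*

**COROLLARY 2.** *Consider the problems with $|I|\ge2$ sets that satisfy (3). Let $0\le\varepsilon\le\rho/1000$ and*

$$\Lambda=\min\big\{\kappa^2,\ \kappa\sqrt{\ln(\rho/\varepsilon)}\big\},$$

*with $\Lambda=\kappa^2$ if $\varepsilon=0$. A deterministic method that knows neither $D$ nor $\rho$ finds a point with $f\le\varepsilon$ in at most $104\Lambda$ rounds. If a deterministic method with $N$ rounds finds such a point for all these problems in some dimension $n\ge3N+2$, then $N+1\ge\frac25\Lambda$.*

Theorem 2 and Corollary 2 are proved in Section 4.

## 3. Proof of Theorem 1

We use the following elementary fact in this section and the next. If $p$ is the projection of $x$ onto a closed convex set containing $B(z,\rho)$, then

$$\langle x-p,\ p-z\rangle\ge\rho\|x-p\|. \tag{12}$$

For $x\ne p$, this is the variational inequality of the projection at the point $z+\rho(x-p)/\|x-p\|$.

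We first record some consequences of (5). Let $\tau>0$, $h_k=a_k+\rho_k$ and $E_k=a_kh_k$. Then

$$E_{k+1}=E_k+a_kg_k,\qquad \frac{h_k}{g_k+h_k}=\frac{E_k}{E_{k+1}},\qquad g_{k+1}=\frac{a_kg_k}{h_{k+1}}=\frac{a_{k+1}g_k}{g_k+h_k}. \tag{13}$$

Since $a_k^2\le E_k<E_{k+1}\le h_{k+1}^2$, the sequence $g_k$ is strictly decreasing. Equation (6) can be written as

$$\sum_{k=1}^{\ell}h_k^2-\sum_{k=1}^{N}a_k^2=D^2. \tag{14}$$

Its left side is continuous in $\tau$ and is at least $h_\ell^2\ge E_1\ge\tau^2$. As $\tau\to0$, induction in (5) shows that each $a_k\to0$, so the left side tends to $\sum_{k=1}^\ell\rho_k^2$. Hence the required $\tau$ exists.

The next two lemmas hold for an admissible problem and arbitrary depths $h_k\ge\rho_k$. If the method does not stop early, we also define $p^\ell=P_\ell x^N$ and $\delta_\ell=\|x^N-p^\ell\|$, although the method does not compute them. Write

$$\gamma_k=t_{k-1}\delta_k,\qquad \nu^k=(x^{k-1}-p^k)/\delta_k\quad(\text{when }\delta_k>0).$$

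**LEMMA 1.** *Whenever $u^k$ is defined, $u^k\in Q_k$ and $d_{k+1}(u^k)\le\gamma_{k+1}$.*

*Proof.* Let $q^{k+1}=u^k-t_k(x^k-p^{k+1})$, so that $\|u^k-q^{k+1}\|=\gamma_{k+1}$. We show by induction that $u^k\in Q_k$ and $q^{k+1}\in Q_{k+1}$. For $k=0$ these points are $x^0$ and $p^1$.

Let $k\ge1$. We have $t_k\in(0,1]$ and $(1-t_k)\gamma_k=t_kh_k$. Also $q^k=u^{k-1}-\gamma_k\nu^k$ and $x^k=p^k-h_k\nu^k$. Therefore

$$u^k=(1-t_k)u^{k-1}+t_kp^k-t_kh_k\nu^k=(1-t_k)q^k+t_kp^k\in Q_k .$$

Moreover, $q^{k+1}=(1-t_k)u^{k-1}+t_kp^{k+1}$, and both $u^{k-1}$ and $p^{k+1}$ lie in $Q_{k+1}$. □

**LEMMA 2.** *If $\delta_1,\dots,\delta_\ell>0$, then*

$$\sum_{k=1}^{\ell}(\delta_k+\rho_k)^2\le D^2+\sum_{k=1}^N(h_k-\rho_k)^2. \tag{15}$$

*Proof.* Put $c^k=p^k-\rho_k\nu^k$. By (12), $\langle\nu^k,c^k-z\rangle\ge0$. Since $x^{k-1}=c^k+(\delta_k+\rho_k)\nu^k$ and $x^k=c^k-(h_k-\rho_k)\nu^k$, we get

$$\|c^k-z\|^2+(\delta_k+\rho_k)^2\le\|x^{k-1}-z\|^2\qquad(1\le k\le\ell),$$

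$$\|x^k-z\|^2\le\|c^k-z\|^2+(h_k-\rho_k)^2\qquad(1\le k\le N).$$

Adding these inequalities proves (15). □

We now prove part (i). If $\delta_k=0$ for some $k\le\ell$, then the output $u^{k-1}$ lies in $Q_0\cap Q_1$ by Lemma 1. So assume that $\delta_1,\dots,\delta_\ell>0$.

If $D^2\le\sum_{k=1}^\ell\rho_k^2$, then $h_k=\rho_k$ and (15) is impossible. Hence the $a_k$ are positive, and (14) and (15) give

$$\sum_{k=1}^\ell\big[(\delta_k+\rho_k)^2-h_k^2\big]\le0. \tag{16}$$

By (4), $\gamma_1=\delta_1$ and $\gamma_{k+1}=\delta_{k+1}\gamma_k/(\gamma_k+h_k)$. By (13), the numbers $g_k$ obey the same recurrence with $a_k$ in place of $\delta_k$. The function $s\mapsto\ln(e^s/(e^s+h_k))$ is concave, and its derivative at $s=\ln g_k$ is $h_k/(g_k+h_k)=E_k/E_{k+1}$. It follows that

$$E_{k+1}\ln\frac{\gamma_{k+1}}{g_{k+1}}\le E_k\ln\frac{\gamma_k}{g_k}+E_{k+1}\ln\frac{\delta_{k+1}}{a_{k+1}}.$$

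Furthermore,

$$E_k\ln\frac{\delta_k}{a_k}\le h_k(\delta_k-a_k)\le\tfrac12\big[(\delta_k+\rho_k)^2-h_k^2\big]. \tag{17}$$

Summing and using (16), we obtain

$$E_\ell\ln\frac{\gamma_\ell}{g_\ell}\le\sum_{k=1}^\ell E_k\ln\frac{\delta_k}{a_k}\le0 .$$

Thus $\gamma_\ell\le g_\ell$, and Lemma 1 completes the proof of (i).

Part (ii) is trivial when $\varepsilon_N=0$, so assume that the $a_k$ and $g_k$ are positive. We first construct a difficult pair of sets in $\mathbb R^\ell$. Let $V_k$ be the span of the first $k$ coordinate vectors, with $V_0=\{0\}$ and $V_{\ell+1}=V_\ell$. Let $\pi_k$ be the orthogonal projection onto $V_k$.

**LEMMA 3.** *There are compact convex sets $C_0,C_1\subseteq\mathbb R^\ell$ and a point $z$ such that:*

*(a) $0\in C_0$, $\|z\|=D$, and $B(z,\rho_i)\subseteq C_i$ for $i=0,1$;*

*(b) if $1\le k\le\ell$ and $y\in V_{k-1}$, then $P_{C_0}y$ and $P_{C_1}y$ lie in $V_k$;*

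*(c) $d_{C_0}(y)+d_{C_1}(y)\ge g_\ell$ for every $y\in V_N$.*

*Proof.* Put $U_0=0$. For $1\le k\le\ell$ put $U_k=1/g_k$ and $\omega_k=(U_k^2-U_{k-1}^2)^{1/2}>0$. Define $z,\xi\in\mathbb R^\ell$ by

$$z_k=\frac{1+\rho_kU_k+\rho_{k-1}U_{k-1}}{\omega_k},\qquad \xi_k=(-1)^k\omega_k .$$

For $0\le k\le\ell+1$ let $B_k=\pi_kB(z,\rho_k)$. Let $C_0$ be the convex hull of the sets $B_k$ with even $k$, and $C_1$ the convex hull of those with odd $k$.

(a) We have $B_0=\{0\}$, while $B_\ell$ and $B_{\ell+1}$ are the two full balls. It remains to compute $\|z\|$. First, $z_1=g_1+\rho_1=h_1$. For $1\le k\le N$ put $\theta=g_{k+1}/g_k=a_k/h_{k+1}$. By (13), $g_{k+1}=a_{k+1}-\theta h_k$, and so

$$z_{k+1}=\frac{g_{k+1}+\rho_{k+1}+\theta\rho_k}{\sqrt{1-\theta^2}}=\frac{h_{k+1}-\theta a_k}{\sqrt{1-\theta^2}}=h_{k+1}\sqrt{1-\theta^2}.$$

Hence $z_{k+1}^2=h_{k+1}^2-a_k^2$, and (14) gives $\|z\|=D$.

(b) If $j$ and $k$ both have the parity of $i$, then $\pi_kB_j=B_{\min(j,k)}$. Thus, for $k\equiv i\pmod 2$,

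$$\pi_kC_i=\operatorname{conv}\bigcup\{B_j:\ j\le k,\ j\equiv i\!\!\pmod 2\}\subseteq C_i. \tag{18}$$

Applying $\pi_k$ does not increase the distance to a point $y\in V_k$. By uniqueness of the nearest point,

$$P_{C_i}y\in\pi_kC_i\qquad(y\in V_k,\ k\equiv i\!\!\pmod 2). \tag{19}$$

One of $k-1$ and $k$ has the parity of $i$, so (b) follows.

(c) For $0\le k\le\ell$ we have $\|\pi_k\xi\|=U_k$ and

$$\langle\xi,\pi_kz\rangle=\sum_{j=1}^k(-1)^j(1+\rho_jU_j+\rho_{j-1}U_{j-1})=\begin{cases}\rho_kU_k,&k\text{ even},\\-1-\rho_kU_k,&k\text{ odd}.\end{cases}$$

Consequently $\langle\xi,\cdot\rangle\ge0$ on $B_k$ for even $k\le\ell$, and $\langle\xi,\cdot\rangle\le-1$ on $B_k$ for odd $k\le\ell$.

Let $y\in V_N$. Using (18) and (19) with $k\in\{N,N+1\}$, we find that $\langle\xi,P_{C_0}y\rangle\ge0$ and $\langle\xi,P_{C_1}y\rangle\le-1$. Therefore

$$d_{C_0}(y)+d_{C_1}(y)\ge\|P_{C_0}y-P_{C_1}y\|\ge1/\|\xi\|=g_\ell. \qquad □$$

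It remains to hide these sets from a given method. For orthonormal vectors $b^1,\dots,b^\ell\in\mathbb R^n$, define $Tx=(\langle b^j,x\rangle)_{j=1}^\ell$ and $Q_i=T^{-1}(C_i)$. By Lemma 3(a), the problem $(Q_0,Q_1,0)$ is admissible, with center $T^{\mathsf T}z$. Its distances and projections are

$$d_i(x)=d_{C_i}(Tx),\qquad P_ix=x+T^{\mathsf T}(P_{C_i}Tx-Tx). \tag{20}$$

We choose the vectors while the method runs. In round $k$, after the points have been submitted, take a unit vector $b^k$ orthogonal to $b^1,\dots,b^{k-1}$ and to all points submitted so far. The later vectors will also be orthogonal to these points. So for each point $y$ submitted in round $k$, the vector $Ty$ lies in $V_{k-1}$ and is already determined. By Lemma 3(b), the answers (20) depend only on $b^1,\dots,b^k$, and we give these answers to the method.

After $N$ rounds the method returns a point $u$. Choose $b^\ell$ orthogonal to $u$, to the at most $2N$ submitted points, and to $b^1,\dots,b^N$. This is possible because $n\ge3N+2$. All answers were correct for the resulting problem, so the method returns $u$ on it. Since $Tu\in V_N$, Lemma 3(c) gives $d_0(u)+d_1(u)\ge g_\ell$. Theorem 1 is proved. □

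*Proof of Corollary 1.* The first assertion follows from the definition of $\varepsilon_N$. Let $\ell<\kappa^2$. Because the radii are equal and $E_k$ increases, $a_k$ increases. Put $a_0=E_0=0$ and $\Delta_k=E_k-E_{k-1}$. By (13),

$$\Delta_k=g_kh_k,\qquad \Delta_{k+1}=g_ka_k=\frac{a_k}{h_k}\Delta_k=\Delta_k-\rho g_k. \tag{21}$$

Hence

$$g_\ell=A\,\Pi,\qquad\text{where}\quad A=\frac{\Delta_1}{a_\ell},\quad \Pi=\prod_{k=1}^\ell\frac{a_k}{h_k}.$$

Also, $\Delta_k=(a_k-a_{k-1})(h_k+a_{k-1})$ gives

$$a_k-a_{k-1}\le g_k\le2(a_k-a_{k-1}). \tag{22}$$

We first estimate $A$. By (21), $\Delta_1=g_\ell a_\ell+\rho\sum_{k=1}^\ell g_k$, so (22) gives $\rho\le A\le g_\ell+2\rho$. Since $\Delta_k$ decreases, $\ell\Delta_\ell\le a_\ell h_\ell\le\ell\Delta_1$. Thus $g_\ell\le a_\ell/\ell\le A$. By (6), $a_\ell\le D\le a_\ell+\ell\rho$. Together these inequalities give

$$\tfrac13(\rho+D/\ell)\le A\le2(\rho+D/\ell). \tag{23}$$

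To estimate $\Pi$, let $\varphi(s)=\ln(1+\rho/s)$, so that $-\ln\Pi=\sum_{k=1}^\ell\varphi(a_k)$. By (6),

$$\bar a:=\frac{D^2-\ell\rho^2}{2\ell\rho}=\frac1\ell\sum_{k=1}^\ell a_k+\frac{a_\ell^2}{2\ell\rho},\qquad e^{-\varphi(\bar a)}=\frac{\kappa^2-\ell}{\kappa^2+\ell}.$$

Since $\varphi$ is convex and decreasing, $-\ln\Pi\ge\ell\varphi(\bar a)$.

For the reverse estimate we use $\varphi(s)-\varphi(s')\le\rho(s'-s)/(ss')$, valid for $0<s\le s'$. By (21) and (22),

$$\rho(a_\ell-a_k)\le\rho\sum_{j=k+1}^\ell g_j\le\Delta_{k+1}=g_ka_k .$$

Hence $\sum_k[\varphi(a_k)-\varphi(a_\ell)]\le\sum_kg_k/a_\ell\le2$. Moreover, $\bar a-a_\ell\le a_\ell^2/(2\ell\rho)$ implies $\ell[\varphi(a_\ell)-\varphi(\bar a)]\le\frac12$; the left side is nonpositive if $\bar a\le a_\ell$. Thus

$$\ell\varphi(\bar a)\le-\ln\Pi\le\ell\varphi(\bar a)+\tfrac52 .$$

Combining this with (23) and $3e^{5/2}<37$ proves (8). □

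## 4. Proof of Theorem 2

Throughout, we consider only steps at which the method does not stop, since the bounds are trivial for a zero radius. Put $M_k=\sum_iw_k(i)d_i(y^k)^2$.

**LEMMA 4.** *We have*

$$M_k=\|G^k\|^2+r_{k+1}^2,\qquad \|G^k\|\le s_k\le\sqrt{M_k},\qquad \|x^{k+1}-z\|\le\|y^k-z\|, \tag{24}$$

$$\langle G^k,y^k-z\rangle\ge M_k+\rho s_k, \tag{25}$$

$$\langle G^k,v^k\rangle\ge M_k-r_ks_k\qquad(k\ge1). \tag{26}$$

*Proof.* The identity in (24) follows from (9) by expanding $\|y^k-P_iy^k\|^2$ about the weighted mean $x^{k+1}$. Since $G^k=\sum_iw_k(i)(y^k-P_iy^k)$, the bounds on $s_k$ are the triangle and Cauchy–Schwarz inequalities. The last part of (24) holds because $\|P_iy^k-z\|\le\|y^k-z\|$ for each $i$.

For any $x$,

$$\langle G^k,y^k-x\rangle=M_k+\sum_iw_k(i)\langle y^k-P_iy^k,\ P_iy^k-x\rangle .$$

With $x=z$, inequality (12) gives (25). With $x=x^k$, the variational inequality of the projection shows that the $i$-th inner product is at least

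$$\langle y^k-P_iy^k,\ P_ix^k-x^k\rangle\ge-d_i(y^k)\,r_k .$$

This gives (26). □

The first $K$ steps are a variant of Nesterov's accelerated method for a maximum of smooth functions [17, Section 2.3]. We include the short analysis.

**LEMMA 5.** *For $1\le k\le K$ we have $r_k\le D/(k+1)$ and $\|x^k-z\|\le D$.*

*Proof.* Let $c^0=x^0$ and $c^{k+1}=c^k-(k+2)G^k$ for $k<K$. By (10) and induction, $c^k=y^k+kv^k$ for $k<K$. Put $r_0=0$. From (25), (26) and $r_ks_k\le(r_k^2+M_k)/2$ we obtain

$$2\langle G^k,c^k-z\rangle\ge(k+2)M_k-kr_k^2 .$$

Expanding the square and using (24) gives

$$\|c^{k+1}-z\|^2+(k+2)^2r_{k+1}^2\le\|c^k-z\|^2+k(k+2)r_k^2 .$$

Since $k(k+2)\le(k+1)^2$, it follows that $\|c^k-z\|^2+(k+1)^2r_k^2\le D^2$ for $k\le K$. Finally, $y^k=(kx^k+c^k)/(k+1)$ for $k<K$, so (24) and induction give $\|x^k-z\|\le D$. □

This proves part (i). For $k\ge K$ put

$$S^k=v^k/r_k,\qquad \nu^k=G^k/s_k,\qquad \mu_k=M_k/s_k .$$

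By (10), $S^K=0$ and $S^{k+1}=S^k-\nu^k$. Lemma 4 gives

$$\|\nu^k\|\le1,\qquad s_k\le\mu_k,\qquad \langle\nu^k,y^k-z\rangle\ge\mu_k+\rho,\qquad \langle\nu^k,S^k\rangle\ge\frac{\mu_k}{r_k}-1. \tag{27}$$

As in the perceptron argument, we estimate $\|S^k\|$ from above and below. The essential point is that $\|S^k\|$ can grow only when $r_k$ decreases.

**LEMMA 6.** *For $k\ge K$ we have $\|S^k\|^2\le3(k-K)$ and $r_k\le r_K\exp(-\|S^k\|^2/2)$.*

*Proof.* By (27),

$$\|S^{k+1}\|^2-\|S^k\|^2\le2\Big(1-\frac{\mu_k}{r_k}\Big)+\|\nu^k\|^2. \tag{28}$$

The right side is at most 3, which proves the first claim. Let $\theta=s_k^2/M_k\in(0,1]$. By (24),

$$\frac{r_{k+1}^2}{\mu_k^2}=\theta\,(1-\theta\|\nu^k\|^2)\le\theta e^{-\theta\|\nu^k\|^2}\le e^{-\|\nu^k\|^2}.$$

The last step holds because $\theta\mapsto\theta e^{-\theta b}$ increases on $[0,1]$ when $0\le b\le1$. Thus $\|\nu^k\|^2\le2\ln(\mu_k/r_{k+1})$. Also $1-\mu_k/r_k\le\ln(r_k/\mu_k)$. The right side of (28) is therefore at most $2\ln(r_k/r_{k+1})$, and summation proves the second claim. □

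The nonincreasing quantity $\frac12\|S^k\|^2+\ln r_k$ is the energy of a particle in a logarithmic potential. Related frictionless dynamics have been proposed for optimization in [8].

**LEMMA 7.** *If $r_K\le\rho/2$, then $D\|S^k\|\ge(k-K)(\rho-r_K)$ for $k\ge K$.*

*Proof.* Since $(b+\frac14)e^{-b/2}\le2e^{-7/8}<1$ for $b\ge0$, Lemma 6 gives

$$r_k\big(\|S^k\|^2+\tfrac14\big)\le r_K. \tag{29}$$

Let $\Gamma_k=\langle S^k,z-x^k\rangle$. We have $y^k=x^k+r_kS^k$ and $x^{k+1}=y^k-s_k\nu^k$. Using (27) and (29), we find

$$\begin{aligned}\Gamma_{k+1}&=\Gamma_k-r_k\|S^k\|^2+\langle\nu^k,y^k-z\rangle+s_k\langle\nu^k,S^k\rangle-s_k\|\nu^k\|^2\\&\ge\Gamma_k-r_k\|S^k\|^2+\rho+(\mu_k-s_k)+\Big(\frac{s_k^2}{r_k}-s_k\Big)\\&\ge\Gamma_k+\rho-r_k\big(\|S^k\|^2+\tfrac14\big)\\&\ge\Gamma_k+\rho-r_K .\end{aligned}$$

Hence $\Gamma_k\ge(k-K)(\rho-r_K)$. Next, by (24),

$$\|x^{k+1}-z\|^2\le\|y^k-z\|^2=\|x^k-z\|^2-r_k\big(2\Gamma_k-r_k\|S^k\|^2\big).$$

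The last bracket is zero for $k=K$. For $k>K$ it is at least $2(\rho-r_K)-r_K>0$. Together with Lemma 5, this shows that $\|x^k-z\|\le D$ for all $k$. Therefore $\Gamma_k\le D\|S^k\|$, and the lemma follows. □

Now assume $K+1\ge2\kappa$. By Lemma 5, $r_K\le D/(K+1)\le\rho/2$, so Lemma 7 gives

$$\|S^{K+j}\|\ge j\Big(\frac1\kappa-\frac1{K+1}\Big)\ge\frac j{2\kappa}.$$

The second claim of Lemma 6 now yields (11). The first claim yields $j^2/(4\kappa^2)\le3j$ whenever $r_{K+j}>0$, that is, $j\le12\kappa^2$. Theorem 2 is proved. □

*Proof of Corollary 2.* Let $L=\ln(\rho/\varepsilon)\in[\ln1000,\infty]$. For $K=1,2,4,\dots$, run the enclosing ball method from $x^0$ for $2K$ rounds, and stop as soon as a computed radius is at most $\varepsilon$. By Theorem 2, a run succeeds if $K\ge3\kappa\sqrt L$ or $K\ge13\kappa^2$. So it succeeds if $K\ge13\Lambda$. The first such power of two is less than $26\Lambda$, and the total number of rounds is at most $104\Lambda$.

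For the lower bound, take two sets from Theorem 1(ii) with $\rho_0=\rho_1=\rho$, and let all other sets be $\mathbb R^n$. Since $2f\ge d_0+d_1$, we must have $2\varepsilon\ge\varepsilon_N$. If $\ell=N+1>\kappa^2/2$, there is nothing more to prove. Otherwise we use $\ln\frac{1+s}{1-s}\le2.2s$ for $0\le s\le\frac12$. By (8),

$$2\varepsilon\ge\frac\rho{37}\exp(-2.2\,\ell^2/\kappa^2).$$

Thus $\varepsilon>0$ and $2.2\,\ell^2/\kappa^2\ge L-\ln74\ge0.37L$. This gives $\ell\ge\frac25\kappa\sqrt L$. □

## 5. Comments, applications and examples

### 5.1. The relaxation parameters

The overshoot method is the iteration (2) with alternating sets and relaxation parameters $1+h_k/\delta_k$. Suppose that a run with the depths (7) has the worst possible error $\varepsilon_N>0$. Then equality holds in (17), so $\delta_k=a_k$ and the parameters equal $2+\rho_k/a_k$. Butnariu and Mehrez recommended the largest parameters that their range allows. For positive radii, the optimal method goes beyond that range on its hardest problems.

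A constant depth is almost as good. Let $\rho_0=\rho_1=\rho>0$ and $h_k=h>\rho$. If all $\delta_k$ are positive, then $\gamma_\ell\le h\prod_{k=1}^\ell(\delta_k/h)$ and

$$\ln\frac{\delta_k}h\le\frac{\delta_k-h}h\le\frac{(\delta_k+\rho)^2-(h-\rho)^2}{2h(h-\rho)}-\frac{2\rho}h .$$

Lemmas 1 and 2 therefore show that, for every $N$, the output satisfies

$$d_0(u)+d_1(u)\le h\exp\Big(\frac{D^2}{2h(h-\rho)}-\frac{2\rho(N+1)}h\Big).$$

Let $L=\ln(D/\varepsilon)\ge1$ and choose $h=D/\sqrt{2L}$, which does not involve $\rho$. If $h\ge2\rho$, the error is at most $\varepsilon$ once $N+1\ge1.1\,\kappa\sqrt L$.

### 5.2. The weights

The weights of [7] are carried by the sets farthest from the current point. With many sets, no choice of relaxation parameters in (2) accelerates this rule.

To see this, let $\kappa\ge3$, $m=\lfloor\kappa^2/9\rfloor$ and $x^0=0\in\mathbb R^m$. Let $Q_i=\{x:x_i\ge\beta_i\}$, where $\beta_1,\dots,\beta_m$ are distinct numbers in $(\rho,2\rho)$. Then (3) holds with $z_i=\beta_i+\rho$. Among the coordinates not yet changed, at most one belongs to a most distant set. Hence $f(x^k)>\rho$ for all $k<m$.

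By contrast, Theorem 2(i) reaches $f\le\rho$ in fewer than $\kappa$ rounds when $K+1\ge\kappa$. The weights (9) are carried by the projections farthest from the *next* point. Finding them is a convex quadratic program in $|I|$ variables, whose cost we have not counted. For two sets both weights equal $\frac12$.

### 5.3. A set without interior

Theorem 1 allows one radius to vanish. This covers an affine subspace that meets the interior of a convex set. For arbitrary radii,

$$\varepsilon_N\le D\exp\big(-2(\rho_1+\dots+\rho_N)^2/D^2\big). \tag{30}$$

Indeed, if $\varepsilon_N>0$, then (13) gives $g_\ell=(E_1/h_\ell)\prod_{k=1}^N(a_k/h_k)$, and $E_1/h_\ell\le a_\ell\le D$. Also $\ln(h_k/a_k)\ge2\rho_k/(2a_k+\rho_k)$. By (6) and the Cauchy–Schwarz inequality,

$$\Big(\sum_{k=1}^N\rho_k\Big)^2\le D^2\sum_{k=1}^N\frac{\rho_k}{2a_k+\rho_k},$$

and (30) follows. For $\rho_0=0$ and $\rho_1=\rho$, the error is at most $D\exp(-N^2\rho^2/(2D^2))$.

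### 5.4. The scope of the bounds

The proofs of the upper bounds are valid in any real Hilbert space. The lower bounds are proved only for deterministic methods in dimension $n\ge3N+2$. In small fixed dimension, cutting-plane methods can be faster [16].

The restriction to projections also matters. Explicitly given half-spaces can be shifted inward, and an exact solution can then be found in order $\kappa$ iterations, up to a logarithmic factor (cf. [22]). Theorem 1(ii) shows that this is impossible for general convex sets known only through their projections.

For more than two sets we have determined the order of the complexity, but not its constant. With a suitable $K$, (11) gives the exponent $-(1+o(1))N^2/(2\kappa^2)$ when $\kappa\ll N\ll\kappa^2$. The lower bound has the exponent $-(2+o(1))N^2/\kappa^2$. A factor of two in the number of rounds remains open.

### 5.5. Numerical examples

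Let $\rho_0=\rho_1=1$, $D=\sqrt{13}$ and $N=1$. Then $\tau=\frac32$ solves (6), with $a_2=2$ and $\varepsilon_1=\frac34$. In Lemma 3 we have $z=(\frac52,\frac32\sqrt3)$. The set $C_0$ is the convex hull of the origin and $B(z,1)$, and its lower edge makes an angle of $30^\circ$ with the first axis. The projection of the origin onto $C_1$ is $(\frac32,0)$, whose distance to that edge is indeed $\frac34$.

For a larger example take $\kappa=10^4$, so that the perceptron bound is $10^8$. Table 1 gives the bounds that follow from (8) for the least $N$ with $\varepsilon_N\le\varepsilon$. The last row is the count for the linear rate $e^{-2/\kappa}$ per projection. This is approximately the rate of optimally relaxed projections [10] for two lines meeting at the angle $2/\kappa$.

*Table 1.*

| $\varepsilon/\rho$ | $10^{-6}$ | $10^{-12}$ | $10^{-24}$ |
|---|---|---|---|
| Projections necessary | 22,900 | 34,800 | 50,900 |
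| Projections sufficient | 27,300 | 37,800 | 53,000 |
| $\frac\kappa2\ln(\rho/\varepsilon)$, rounded | 69,100 | 138,200 | 276,300 |
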